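# Multi-objective Simulation Optimization on Integer Lattices: Exact Convergence to a Finite Local Efficient Set with Ties and Pointwise Moment Conditions

Claude

*Autonomous unpublished manuscript*

We propose the Retrospective Vote, Prune, and Replay (R-VPR) algorithm for multi-objective simulation optimization on a possibly unbounded subset of an integer lattice. Suppose that a finite local efficient set exists and that the i.i.d. replications at each point have a finite moment of some order greater than one, which may depend on the point. Then, with probability one, R-VPR returns the same local efficient set in all but finitely many iterations. Cooper, Hunter, and Nagaraj reach this conclusion for their algorithms by assuming separated objective values, finite level sets, finite variances, and an error bound that is uniform across points. We need none of these assumptions. The warm version of R-VPR eventually simulates only the neighborhood of its solution. The audited version can be tuned to any given $\lambda(t)=o(t)$. When its search heuristic has limited range and budget, it then settles within $t$ oracle calls with probability at least $1-e^{-\lambda(t)}$ for all large $t$. We also show that no algorithm can extend the convergence guarantee to first moments, attain an exponential rate on all of these problems, or identify the global efficient set on all of them. On an unbounded lattice, no algorithm can combine the guarantee of the warm version with a prescribed rate.

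*Key words:* multi-objective simulation optimization, retrospective approximation, local efficient set

## 1. Introduction

We study multi-objective simulation optimization (MOSO) with integer decision variables. Several expected values are to be minimized at once, and they can be accessed only through a Monte Carlo oracle. The goal is to identify a local efficient set (LES), which is a set of mutually nondominated points that together dominate all of their other neighbors.

Algorithms for this problem include MO-COMPASS (Li et al. 2015), which is designed for finite feasible sets, and R-MGSPLINE (Applegate and Hunter 2019). Recent global methods approximate the efficient set on bounded domains (Huang and Zabinsky 2025, Ondes and Hunter 2025). For one objective, infinite feasible sets are treated by Andradóttir (2006) and Wang et al. (2013), among others.

The strongest guarantee we know for MOSO on a general lattice is due to Cooper, Hunter, and Nagaraj (2020), henceforth CHN. We use the numbering of their June 2018 preprint. Their algorithms R-PεRLE and R-MinRLE use retrospective approximation (RA), in which a search is repeated at growing sample sizes. A heuristic, called an accelerator, proposes points, and a second routine certifies the result. Theorem 1 of CHN assumes the following:

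- every objective has finite level sets;
- the probability that a point outside a level set is estimated to be inside has a summable bound that is uniform over such points;
- all variances are finite.

Under these assumptions the iterates are eventually *contained in* a local weakly efficient set. The iterates eventually *equal* an LES if, in addition, the values at any two feasible points differ by more than a constant $\kappa>0$ on every objective. Two of the three test problems in CHN violate this separation condition, and without it their algorithms need not converge to an LES (§2.2).

We obtain exact convergence without any of these four conditions. R-VPR accepts an arbitrary accelerator, including those of CHN, but replaces the certification routine. It rests on three ideas. *Voting* among batches compares two points and recognizes ties. *Pruning* finds an LES whenever the visited points include one together with its neighborhood. *Replaying* the search with stored accelerator proposals makes the final answer depend on finitely many comparisons, so that no uniform control of the noise is needed.

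Several ingredients have precedents. Cover (1973) introduced tests about a mean that err only finitely often. Dembo and Peres (1994) showed that the scope of such tests changes between moments of order $p>1$ and $p=1$. Voting among batches comes from the median of means (Nemirovsky and Yudin 1983) and its tournament form (Lugosi and Mendelson 2020). Kuchibhotla et al. (2024) exploit the fact that a batch estimate falls on either side of its target about equally often. Our neighborhood step is Pareto local search (see Paquete et al. 2007), and accepting the first hypothesis that survives in a fixed order goes back to Gold (1967).

### 1.1. Contributions

1. R-VPR converges exactly to an LES with probability one (w.p.1) whenever a finite LES exists and the outputs have pointwise moments of order greater than one (Theorem 1). The first condition is necessary for any algorithm that reports finite sets. Thus the strongest local conclusion of CHN's Theorem 1 holds under weaker hypotheses than they use for their weakest conclusion.
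2. Under the same conditions, and with limits on the accelerator, the work needed to settle can be given the tail $e^{-\lambda(t)}$ for any $\lambda(t)=o(t)$. With light tails and no ties, the error probability is exponentially small in the sample size (Theorem 2). The exact-recovery rate in CHN's Theorem 3 requires a finite feasible set, unit neighborhoods, a large-deviation principle, separation, and a unique LES.
3. We prove four limits that apply to every algorithm (Theorem 3). The two that concern moments and rates adapt classical arguments. The other two concern unbounded lattices with non-uniform noise. There, the global efficient set cannot always be identified, and an algorithm that eventually samples only near its solution can converge arbitrarily slowly.

### 1.2. Notation and Terminology

The feasible set is a nonempty set $\mathcal X\subseteq\mathbb Z^q$. Fix a neighborhood size $a\in[1,\infty)$. For $A\subseteq\mathcal X$, let $N(A)$ be the set of feasible points within Euclidean distance $a$ of some point of $A$, and write $N(x)=N(\{x\})$. Thus $A\subseteq N(A)$, and $N(A)$ is finite when $A$ is. An oracle call produces one replication at one point.

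## 2. Problem Context: MOSO with Ties

The problem is
$$\operatorname*{minimize}_{x\in\mathcal X}\quad g(x)=\big(\mathbb E[G_1(x,\xi)],\dots,\mathbb E[G_d(x,\xi)]\big),\qquad d\ge1 .$$
Outputs that share the same $\xi$ may be arbitrarily dependent across points and objectives. The model therefore covers both common random numbers and independent sampling.

### 2.1. Optimality Concepts

A point $x$ *dominates* $y$ if $g_k(x)\le g_k(y)$ for all $k$ and $g(x)\ne g(y)$. Let $M(A)$ be the set of points of $A$ that no point of $A$ dominates. The global efficient set (GES) is $M(\mathcal X)$.

**Definition 1.** A nonempty set $L\subseteq\mathcal X$ is an *LES* if (i) no member of $L$ dominates a member of $L$, and (ii) every point of $N(L)\setminus L$ is dominated by a member of $L$.

CHN also require that no member be dominated by one of its neighbors. This follows from (i) and (ii) by transitivity. Every LES is a local weakly efficient set in their sense.

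### 2.2. Problem Statement

We seek estimates $\hat A_1,\hat A_2,\dots$ that, w.p.1, are eventually constant and equal to an LES. The following example shows why ties are an obstacle.

**Example 1.** Let $\mathcal X=\{0,1\}$, $G(0,\xi)=(0,0)$, and $G(1,\xi)=(W,1)$. The unique LES is $\{0\}$ if $\mathbb EW\ge0$, and it is $\{0,1\}$ if $\mathbb EW<0$.

For standard normal $W$, Assumptions 1–4 of CHN hold. R-PεRLE and R-MinRLE keep a sample-path minimizer of each objective unless it is sample-path dominated. They therefore return $\{0,1\}$ whenever the sample mean of $W$ is negative, which has probability $1/2$ in every iteration. Exact convergence in the presence of ties thus requires a change of algorithm.

## 3. Solution Context: Retrospective Approximation with Voting

RA iteration $\nu$ uses $m_\nu=r_\nu n_\nu$ i.i.d. copies of $\xi$, divided into $r_\nu$ batches of size $n_\nu$. The copies may be fresh or may be reused across iterations. Fix a tolerance function $\delta(n)\ge0$ with $\delta(n)\to0$.

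A *difference* is a random variable $D=G_k(x,\xi)-G_k(y,\xi)$ with $x\neq y$. It is *tied* if $\mathbb ED=0$. A batch $D_1,\dots,D_n$ votes
$$+\ \text{ if }\ \sum_i D_i>\delta(n)\sum_i|D_i|,\qquad -\ \text{ if }\ \sum_i D_i<-\delta(n)\sum_i|D_i|,$$
and abstains otherwise. The *verdict* on $D$ is $+$ or $-$ if at least three quarters of the batches cast that vote, and it is $0$ otherwise. A verdict is *correct* if it equals the sign of $\mathbb ED$. For the analysis, verdicts are defined for all pairs of points, whether or not they are simulated.

We estimate that $x$ dominates $y$ if, among the $d$ verdicts on $G_k(x,\xi)-G_k(y,\xi)$, none is $+$ and at least one is $-$. A hat, as in $\hat M$, marks an operation that uses estimated dominance in the current iteration. Estimated dominance need not be transitive, and the proofs do not require it to be.

## 4. The Main Algorithm: R-VPR for Many Objectives

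R-VPR takes an initial point $x_0$, the parameters of §3, and limits $c_\nu\ge1$ on the number of points in a search. It also takes a list $e_1,e_2,\dots$ of all feasible points without repetition, for example in order of distance from $x_0$.

**Algorithm 1 (R-VPR).** Set $\hat A_0=\emptyset$. For $\nu=1,2,\dots$:

1. *(Warm version only.)* If $\hat A_{\nu-1}\neq\emptyset$, simulate $N(\hat A_{\nu-1})$ and test whether $\hat M(N(\hat A_{\nu-1}))=\hat A_{\nu-1}$. If so, set $\hat A_\nu=\hat A_{\nu-1}$ and skip Step 2.
2. Let $\hat A_\nu$ be the output of Replay (Algorithm 2).

The *audited version* omits Step 1 and so runs Replay in every iteration.

### 4.1. The Pruning Step

Given a finite set $V\subseteq\mathcal X$, let $C^0=\{x\in V:N(x)\subseteq V\}$ and
$$C^{i+1}=\{x\in C^i:\ \text{each } y\in N(x)\text{ lies in } C^i\text{ or is dominated by a point of }C^i\}.$$
These sets decrease, so they stabilize within $|V|$ rounds. Call the final set $K(V)$. Computing it requires comparisons only between points of $V$.

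**Lemma 1.**

(a) *A finite nonempty set $L$ is an LES if and only if $M(N(L))=L$.*

(b) *$K(V)\ne\emptyset$ if and only if some LES $L$ satisfies $N(L)\subseteq V$. In that case $M(K(V))$ is such an LES.*

### 4.2. Replay Algorithm Listing

An *accelerator* is any procedure that makes finitely many oracle calls and returns a finite, possibly empty, set of feasible points. It may use the entire history of the run. For instance, it may run CHN's Pε or Min routine from the current nondominated points.

**Algorithm 2 (Replay in iteration $\nu$).** Set $V_0=\{x_0\}$ and simulate $x_0$. For $j=1,2,\dots$:

1. If no set $Z_j$ has been stored, obtain $Z_j$ from the accelerator and store it for all later RA iterations.
2. Set $V_j=V_{j-1}\cup N(\hat M(V_{j-1}))\cup Z_j\cup\{e_j\}$.
3. If $|V_j|>c_\nu$, return $\hat M(V_{j-1})$.
4. Simulate the new points of $V_j$. If $\hat K(V_j)\ne\emptyset$, return $\hat M(\hat K(V_j))$.

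Replay terminates because $|V_j|\ge j$. It never runs past the end of a finite list, since pruning removes nothing from $V=\mathcal X$.

Given a sequence $(Z_j)$, the *exact run* is Algorithm 2 with true dominance and without Step 3. By Lemma 1(b), if the exact run stops, it returns an LES whose neighborhood lies in its final set $V_j$.

**Lemma 2.** *The following hold for every sequence of finite sets $(Z_j)$.*

(a) *If some LES $L$ has $N(L)\subseteq\{e_1,\dots,e_J\}$, the exact run stops by step $J$.*

(b) *If the set $S$ of feasible points not dominated by $x_0$ is finite, the exact run stops by step $|S|$. In particular, a finite LES exists.*

The list costs one point per step and serves as a safeguard when level sets are infinite. The bound in (b) comes from the neighborhood steps alone.

## 5. Asymptotic Behavior

We state our assumptions, then give results on convergence and sampling efficiency, and finally examine how far those results could be improved. All proofs are in the appendices.

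### 5.1. Preliminaries and Assumptions

**Assumption 1.** A finite LES exists.

**Assumption 2.** Every $G_k(x,\xi)$ is integrable. Each tied difference $D$ satisfies one of the following:

- (i) $\mathbb ED^2<\infty$;
- (ii) for some $p\in(1,2)$, which may depend on $D$, we have $\mathbb E|D|^p<\infty$ and $\liminf_n n^{1-1/p}\delta(n)>0$.

**Assumption 3.** $n_\nu\to\infty$, $c_\nu\to\infty$, and $\sum_\nu e^{-r_\nu/32}<\infty$.

Finite level sets imply Assumption 1 by Lemma 2(b), because $S\subseteq\bigcup_k\{x:g_k(x)\le g_k(x_0)\}$. Assumption 3 concerns only the user's parameters. Assumption 2 involves no uniformity across points, and it holds in each of these cases:

- variances are finite, with any tolerance, including $\delta\equiv0$;
- each output has a finite moment of some unknown order greater than one, and $\delta(n)=1/\log(n+2)$;
- outputs are integrable and there are no ties.

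**Lemma 3.** *Let Assumption 2 hold, and let $D$ be a difference.*

(a) *There is a finite $n(D)$ such that, whenever $n_\nu\ge n(D)$, the verdict on $D$ in iteration $\nu$ is incorrect with probability at most $2e^{-r_\nu/32}$.*

(b) *Suppose that $D=0$ w.p.1, or that $\mathbb ED\ne0$ and $\mathbb Ee^{\theta|D|}<\infty$ for some $\theta>0$. Then there is $\gamma>0$ such that this probability is at most $e^{-\gamma m_\nu}$ whenever $n_\nu$ is large enough.*

### 5.2. Convergence of R-VPR

**Theorem 1.** *Under Assumptions 1–3, run either version of R-VPR with any initial point and any accelerator. Then w.p.1 there is a finite LES $L$, which may be random, such that:*

(a) *$\hat A_\nu=L$ for all sufficiently large $\nu$;*

(b) *only finitely many distinct points are simulated during the entire run;*

(c) *in the warm version, only the points of $N(L)$ are simulated from some iteration onward;*

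(d) *if the GES is the only finite LES, then $L$ is the GES.*

Assumptions 1 and 3 of CHN imply our Assumptions 1 and 2. Hence the conclusions of CHN's Theorem 1(a)–(c) hold for R-VPR without their Assumptions 2, 4, and 5. The conclusion of their part (d) follows on adding only their Assumption 6. Theorem 1 also gives exact convergence on all three of their test problems.

### 5.3. Sampling Efficiency

Let $\tau$ be the first iteration from which the output is constant and equal to an LES. Let $T$ be the number of oracle calls made through the end of iteration $\tau$.

Call the accelerator *confined* if $Z_j\subseteq B_j$ for fixed finite sets $B_j$, which may grow arbitrarily fast. When $\mathcal X$ is finite, every accelerator is confined, and we set $U=\mathcal X$. Otherwise, let $U$ be the union of the final sets of the exact runs over all choices $Z_j\subseteq B_j$. Under Assumption 1, Lemma 2(a) bounds the length of all these runs by one constant. Hence $U$ is finite and nonrandom.

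**Theorem 2.** *Let Assumptions 1–3 hold and let the accelerator be confined. Run the audited version, or either version if $\mathcal X$ is finite.*

(a) *Suppose $\nu$ is so large that, for all $i\ge\nu$, we have $c_i\ge|U|$ and $n_i\ge n(D)$ for every difference $D$ between points of $U$. Then*
$$\mathbb P\{\tau>\nu\}\le d\,|U|^2\sum_{i\ge\nu}e^{-r_i/32}.$$

(b) *If every difference between points of $U$ satisfies the hypothesis of Lemma 3(b) and $m_\nu$ is strictly increasing, then $\mathbb P\{\tau>\nu\}=O(e^{-\gamma m_\nu})$ for some $\gamma>0$.*

(c) *Let $\lambda:\mathbb N\to[0,\infty)$ satisfy $\lambda(t)=o(t)$. There are sequences $(r_\nu,n_\nu,c_\nu)$, depending only on $\lambda$, with the following property. If the accelerator makes at most $c_\nu m_\nu$ oracle calls in iteration $\nu$, then the audited version satisfies*
$$\mathbb P\{T>t\}\le e^{-\lambda(t)}\quad\text{for all sufficiently large }t.$$

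Parts (a) and (c) allow ties, infinite variances, and an infinite feasible set simultaneously. The point from which the bounds apply depends on the problem.

### 5.4. Limits on All Algorithms

In this section, an algorithm is any possibly randomized rule that selects points sequentially, observes an independent replication at each, and reports a set $\hat A(t)$ after $t$ calls. In our examples, distinct points use independent components of $\xi$, so common random numbers offer no advantage. An algorithm is *consistent* on a problem if $\mathbb P\{\hat A(t)\text{ is an LES}\}\to1$.

**Theorem 3.** *Let $d=2$ and $a=1$.*

(a) *No algorithm is consistent on Example 1 for every integrable $W$.*

(b) *Suppose an algorithm is consistent on Example 1 for $W\sim\mathrm{Normal}(\mu,1)$ and every $\mu<0$. Then for $\mu=0$,*
$$t^{-1}\log\mathbb P\{\hat A(t)\text{ is not an LES}\}\to0.$$

(c) *Let $\mathcal X=\{0,1,2,\dots\}$. Consider the problems in which the output at each point is bounded and each objective has finite level sets and distinct integer values. No algorithm satisfies $\mathbb P\{\hat A(t)\text{ is the GES}\}\to1$ on all of them.*

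(d) *Let $\mathcal X=\{0,1,2,\dots\}$. Suppose that on every problem with finite level sets and unit-variance normal outputs, an algorithm w.p.1 eventually reports one LES $L$ and eventually samples only in $N(L)$. Then for every function $f(t)\to0$ there is a problem with $g(x)=(x,x)$ and sub-Gaussian output at each point such that*
$$\mathbb P\{\hat A(t)\text{ is not an LES}\}\ge f(t)\quad\text{for infinitely many }t.$$

Part (a) adapts the rare-event argument of Bahadur and Savage (1956) and Dembo and Peres (1994). Part (b) is a standard change of measure.

Theorems 2(c) and 3(b) together determine the attainable rates. Consider all problems with a finite LES and pointwise moments of order greater than one, and let $\lambda(t)\to\infty$. A single algorithm can have error probability eventually at most $e^{-\lambda(t)}$ on each of these problems if and only if $\lambda(t)=o(t)$.

Part (d) explains why R-VPR has two versions. On this class of problems, no algorithm has both the property in Theorem 1(c) and a prescribed rate of convergence.

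## 6. Algorithm Parameters and Implementation

One schedule satisfying Assumption 3 is $r_\nu=\nu$ and $n_\nu=c_\nu=\lceil1.1^\nu\rceil$. When variances are finite, one may take $\delta\equiv0$. Then only batch means need to be stored, and the threshold in Lemma 3(a) can be made explicit. Let $D$ have mean $\mu$ and variance $\sigma^2$.

- If $\mu\ne0$, Chebyshev's inequality shows that $n(D)=8\sigma^2/\mu^2$ suffices.
- If $\mu=0$, $\sigma>0$, and $\rho=\mathbb E|D|^3<\infty$, then $n(D)=16\rho^2/\sigma^6$ suffices. This follows from the Berry–Esseen bound $\rho/(2\sigma^3\sqrt n)$ on the error of the normal approximation (Shevtsova 2011).

## 7. Concluding Remarks

Under pointwise moments of order greater than one, exact almost sure convergence to a finite LES is possible whenever such a set exists. Ties and heavy tails are compatible with every subexponential rate. With non-uniform noise on an unbounded lattice, a guaranteed rate requires continued sampling away from the current solution.

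These results do not provide a stopping rule, and they do not say which LES is selected when there are several. We have not compared R-VPR with R-PεRLE numerically.

# Appendices

## A. Proofs of Lemmas 1–3

Dominance is a strict partial order, which gives the following fact:

(F) If $A$ is finite, every point of $A\setminus M(A)$ is dominated by a point of $M(A)$.

*Proof of Lemma 1 Part (a).* Let $L$ be an LES. Condition (ii) gives $M(N(L))\subseteq L$. Suppose that $y\in N(L)$ dominates $x\in L$. By (i), $y\notin L$. By (ii), a member of $L$ dominates $y$ and hence $x$, which contradicts (i). Thus $M(N(L))=L$. Conversely, this equality gives (i) directly and gives (ii) by (F).

*Proof of Lemma 1 Part (b).* Let $L$ be an LES with $N(L)\subseteq V$. Then $L\subseteq C^0$. If $L\subseteq C^i$, every point of $N(L)$ lies in $C^i$ or is dominated by a point of $C^i$, so $L\subseteq C^{i+1}$. Therefore $L\subseteq K(V)$.

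Conversely, suppose $K=K(V)\neq\emptyset$, and put $L=M(K)$. This set is nonempty, satisfies (i), and has $N(L)\subseteq V$. Let $y\in N(L)\setminus L$. Since pruning has stabilized, either $y\in K\setminus L$ or a point of $K$ dominates $y$. In both cases, (F) and transitivity show that a member of $L$ dominates $y$. Hence (ii) holds. ∎

*Proof of Lemma 2.* For Part (a), a run that reaches step $J$ has $N(L)\subseteq V_J$, so it stops there by Lemma 1(b).

For Part (b), put $Y_j=M(V_0)\cup\dots\cup M(V_{j-1})$. Every $V_i$ contains $x_0$, so $Y_j\subseteq S$. By construction, $|Y_1|=1$ and $N(Y_j)\subseteq V_j$.

If $M(V_j)\subseteq Y_j$, then $N(M(V_j))\subseteq V_j$. In that case $M(V_j)$ is an LES by (F), and the run stops at step $j$ by Lemma 1(b). Consequently, each step $j$ at which the run does not stop has $|Y_{j+1}|>|Y_j|$. A run that passes steps $1,\dots,j$ thus has $j+1\le|Y_{j+1}|\le|S|$. It follows that the run stops by step $|S|$. ∎

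*Proof of Lemma 3 Part (a).* We use Hoeffding's inequality in the following form. A binomial variable with $r$ trials exceeds its mean by $r/8$ or more with probability at most $e^{-r/32}$, and the same bound holds below the mean.

Suppose $\mu=\mathbb ED>0$. The case $\mu<0$ is symmetric. Since $\delta(n)\to0$, the law of large numbers gives $n^{-1}\sum_i(D_i-\delta(n)|D_i|)\to\mu$. For large $n$, each batch therefore votes $+$ with probability at least $7/8$. The batches are independent, so fewer than $3r_\nu/4$ of them vote $+$ with probability at most $e^{-r_\nu/32}$.

Now suppose $\mu=0$. If $D=0$ w.p.1, every batch abstains and the verdict is correct. Assume from now on that $\mathbb E|D|>0$.

Under Assumption 2(i), a vote $+$ requires $\sum_iD_i>0$. By the central limit theorem, the probability of this event tends to $1/2$. The same reasoning applies to a vote $-$.

Under Assumption 2(ii), we use the Marcinkiewicz–Zygmund strong law. It states that $n^{-1/p}\sum_{i\le n}D_i\to0$ w.p.1 for centered i.i.d. variables with a finite $p$th moment, $1<p<2$. On the other hand,
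$$n^{-1/p}\delta(n)\sum_{i\le n}|D_i|=n^{1-1/p}\delta(n)\cdot\frac1n\sum_{i\le n}|D_i|$$
has a positive lower limit w.p.1. Hence a batch abstains with probability tending to one.

In both cases, each of the two votes has probability at most $5/8$ for large $n$. Applying Hoeffding's inequality to each vote gives the bound $2e^{-r_\nu/32}$.

*Proof of Lemma 3 Part (b).* The case $D=0$ was handled above, so by symmetry let $\mu>0$. Choose $\delta_0>0$ such that $Y=D-\delta_0|D|$ has positive mean. The moment generating function of $Y$ is finite near zero. Hence there are $s,\eta>0$ with $\mathbb Ee^{-sY}\le e^{-\eta}$.

Once $\delta(n)\le\delta_0$, a batch fails to vote $+$ with probability at most $\mathbb P\{\sum_{i\le n}Y_i\le0\}\le e^{-\eta n}$. An incorrect verdict requires more than $r_\nu/4$ such failures. Its probability is therefore at most
$$2^{r_\nu}e^{-\eta n_\nu r_\nu/4}\le e^{-\eta m_\nu/8}$$
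when, in addition, $n_\nu\ge8\log 2/\eta$. ∎

## B. Proof of Theorem 1

*Proof of Theorem 1 Part (a).* By Lemma 3(a), Assumption 3, and the first Borel–Cantelli lemma, the verdict on any fixed difference is incorrect only finitely often w.p.1. There are countably many differences. Hence the following holds w.p.1:

(R) For every finite $V\subseteq\mathcal X$, all verdicts between points of $V$ are correct in all sufficiently late iterations.

Fix a realization that satisfies (R). Each $Z_j$ is assigned at most once during the run. Set $Z_j=\emptyset$ if it is never assigned. By Assumption 1 and Lemma 2(a), the exact run for this sequence stops at some step $J$. Denote its sets by $V_0^*\subseteq\dots\subseteq V_J^*$ and its output by $L^*$. Then $L^*$ is an LES and $N(L^*)\subseteq V_J^*$.

The set $V_J^*$ depends on the realization, but (R) applies to every finite set. So there is $\nu_1$ such that, for all $\nu\ge\nu_1$, the verdicts within $V_J^*$ are correct and $c_\nu\ge|V_J^*|$.

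We claim that every call to Replay in an iteration $\nu\ge\nu_1$ reproduces the exact run. Both start from $\{x_0\}$. Suppose Replay reaches step $j\le J$ with $V_{j-1}=V_{j-1}^*$. Then $\hat M(V_{j-1})=M(V_{j-1}^*)$ and both runs use the same $Z_j$, so $V_j=V_j^*$. The limit in Step 3 is not exceeded, and Step 4 uses only verdicts within $V_j^*$. Replay thus continues if $j<J$ and returns $L^*$ if $j=J$. This proves the claim.

There are now two cases.

*Replay is called in some iteration $\nu\ge\nu_1$.* Then $\hat A_\nu=L^*$. In the audited version, all later iterations return $L^*$ by the claim. In the warm version, $L^*$ passes the test in Step 1 of Algorithm 1 in all later iterations, by Lemma 1(a) and the inclusion $N(L^*)\subseteq V_J^*$. Take $L=L^*$.

*Replay is never called from iteration $\nu_1$ onward.* Then the version is warm, and the finite nonempty set $L=\hat A_{\nu_1-1}$ passes the test in every iteration $\nu\ge\nu_1$. Applying (R) to $N(L)$ gives $M(N(L))=L$. By Lemma 1(a), $L$ is an LES.

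*Proof of Theorem 1 Parts (b)–(d).* The iterations before $\nu_1$ make finitely many oracle calls. Afterward, the accelerator is invoked at most $J$ times, and all other simulation takes place in $V_J^*\cup N(\hat A_{\nu_1-1})$. This proves (b). In both cases above, the warm version eventually performs only the test of $L$, which proves (c). Part (d) follows from (a). ∎

## C. Proof of Theorem 2

*Proof of Theorem 2 Part (a).* Let $H_\nu$ be the event that all verdicts between points of $U$ are correct in all iterations $i\ge\nu$. We show that $H_\nu\subseteq\{\tau\le\nu\}$.

The exact run for the realized sequence $(Z_j)$ stays within $U$, and $c_i\ge|U|$ for $i\ge\nu$. On $H_\nu$, the induction in Appendix B therefore shows that every call to Replay from iteration $\nu$ onward returns the same LES. This settles the audited version.

For the warm version we have $U=\mathcal X$. On $H_\nu$, the set $\hat A_\nu$ either passed a correct test or was returned by Replay, so it is an LES. It then passes every later test.

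Up to sign, there are at most $d|U|^2/2$ differences between points of $U$. Lemma 3(a) and a union bound give the stated bound on the probability that $H_\nu$ fails.

*Proof of Theorem 2 Part (b).* Use Lemma 3(b) in the same union bound, taking $\gamma$ to be the smallest of the finitely many exponents. Since $m_i\ge m_\nu+(i-\nu)$, for large $\nu$ we obtain
$$\mathbb P\{\tau>\nu\}\le d|U|^2\sum_{i\ge\nu}e^{-\gamma m_i}\le\frac{d|U|^2}{1-e^{-\gamma}}\,e^{-\gamma m_\nu}.$$

*Proof of Theorem 2 Part (c).* Let $\Lambda_\nu=\max\{\lambda(t):t\le2^{\nu+3}\}$. This sequence is nondecreasing and is $o(2^\nu)$. Set
$$r_\nu=\lceil32(\Lambda_\nu+\nu)\rceil,\qquad n_\nu=c_\nu=\big\lfloor(2^\nu/r_\nu)^{1/2}\big\rfloor .$$
Since $r_\nu=o(2^\nu)$ and $r_\nu\ge32\nu$, Assumption 3 holds. We skip the finitely many iterations in which $n_\nu=0$.

Replay simulates at most $c_\nu$ points. Including the accelerator, iteration $\nu$ therefore makes at most $2c_\nu n_\nu r_\nu\le2^{\nu+1}$ calls. The iterations through $\nu$ make fewer than $2^{\nu+2}$ calls in total.

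Given a large $t$, choose $\nu$ with $2^{\nu+2}\le t<2^{\nu+3}$. By Part (a),
$$\mathbb P\{T>t\}\le\mathbb P\{\tau>\nu\}\le d|U|^2\sum_{i\ge\nu}e^{-\Lambda_i-i}\le2d|U|^2e^{-\nu}e^{-\lambda(t)}.$$
The factor $2d|U|^2e^{-\nu}$ is at most one for large $t$. ∎

## D. Proof of Theorem 3

We represent the oracle by a table of independent draws. The $i$th call at a point reveals the $i$th draw for that point.

*Proof of Theorem 3 Part (a).* Suppose an algorithm is consistent for every integrable $W$. We construct integers $1\le t_1<t_2<\cdots$ and independent Bernoulli variables $I_j$ with $\mathbb P\{I_j=1\}=2^{-j}/t_j$.

Given $t_1,\dots,t_{j-1}$, let $W^{(j)}=-1+\sum_{i<j}t_iI_i$. Its mean is $-2^{1-j}<0$. By consistency, we can choose $t_j$, larger than its predecessors, so that $\hat A(t_j)=\{0,1\}$ with probability at least $1-2^{-j}$ under $W^{(j)}$.

Now let $W=-1+\sum_{i\ge1}t_iI_i$. This variable is integrable with mean zero, so the only LES is $\{0\}$. Under the natural coupling, the first $t_j$ draws of $W$ and $W^{(j)}$ differ somewhere with probability at most
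$$t_j\sum_{i\ge j}2^{-i}/t_i\le2^{1-j}.$$
Thus $\mathbb P\{\hat A(t_j)=\{0,1\}\}\to1$ under $W$, which contradicts consistency.

*Proof of Theorem 3 Part (b).* The event $E_t=\{\hat A(t)=\{0,1\}\}$ depends only on the first $t$ draws of $W$ and on the algorithm's own randomness. The likelihood ratio of these draws under mean $\mu$ relative to mean $0$ has second moment $e^{t\mu^2}$ under mean $0$. The Cauchy–Schwarz inequality gives
$$\mathbb P_0(E_t)\ge e^{-t\mu^2}\,\mathbb P_\mu(E_t)^2 .$$
For $\mu<0$, consistency gives $\mathbb P_\mu(E_t)\to1$. Hence $\liminf_t t^{-1}\log\mathbb P_0(E_t)\ge-\mu^2$. Let $\mu\uparrow0$, and note that $\{0,1\}$ is not an LES when the mean is zero.

In the remaining two parts, the output at $x$ has the form $(W_x,W_x)$.

*Proof of Theorem 3 Part (c).* Suppose such an algorithm exists. We construct problems $P_j$ in the stated class and points $1=y_1<y_2<\cdots$. In $P_j$ we will have $W_{y_j}=-1$ and $\mathbb EW_x=x$ for all $x\ne y_j$, so the GES is $\{y_j\}$. In $P_1$, let $W_x=x$ for $x\ne1$.

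Given $P_j$, choose $t_j\ge j$ and then $R_j\ge y_j$ so that the following event has probability at least $1-2^{-j}$: the first $t_j$ calls are at points $x\le R_j$, and $\hat A(t_j)=\{y_j\}$.

Put $p_j=2^{-j}/t_j$ and $y_{j+1}=R_j+1$. Form $P_{j+1}$ from $P_j$ by setting $W_{y_{j+1}}=-1$ and
$$W_{y_j}=-1+(y_j+1)I_j/p_j,\qquad I_j\sim\mathrm{Bernoulli}(p_j). \tag{1}$$
The variable in (1) is bounded and has mean $y_j$.

Let $P_\infty$ use (1) at every $y_j$ and $W_x=x$ at all other points. This problem belongs to the stated class, and its GES is $\{0\}$. Among the points $x\le R_j$, it differs from $P_j$ only at $y_j$. The first $t_j$ draws at $y_j$ all equal $-1$ with probability at least $1-2^{-j}$. Under $P_\infty$, therefore,
$$\mathbb P\{\hat A(t_j)=\{y_j\}\}\ge1-2^{1-j}.$$
Since $y_j\ne0$ and $t_j\to\infty$, this is a contradiction.

*Proof of Theorem 3 Part (d).* For $j\ge0$, let $y_j=3j+1$. The neighborhoods $N(y_j)=\{3j,3j+1,3j+2\}$ partition $\mathcal X$. Let $Q_j$ be the problem with
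$$W_x\sim\mathrm{Normal}\big(|x-y_j-\tfrac14|,\,1\big).$$
It has finite level sets, and its only LES is $\{y_j\}$. By hypothesis, there are integers $s_j\ge1$ and $R_j\ge3j+2$ such that the following event $E_j$ has positive probability under $Q_j$:

- the first $s_j$ calls are at points $x\le R_j$;
- all later calls are in $N(y_j)$;
- $\hat A(t)=\{y_j\}$ for all $t\ge s_j$.

Define $v(x)=|x-y_i-\tfrac14|$ for $x\in N(y_i)$, $i\ge0$. Let $P^0$ be the law of a table with entries $W_x^0\sim\mathrm{Normal}(v(x),1)$, together with the algorithm's randomness.

The event $E_j$ is determined by that randomness, the first $s_j$ draws at each $x\le R_j$, and all draws in $N(y_j)$. The draws in $N(y_j)$ have the same law under $P^0$ and $Q_j$. The other relevant draws are finitely many independent normal variables, and their joint laws under $P^0$ and $Q_j$ are mutually absolutely continuous. Hence $P^0(E_j)>0$.

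Set
$$\pi_j=P^0(E_j)\,2^{-s_j(R_j+1)-1}>0.$$
Choose $t_j\ge\max\{s_j,j\}$ with $f(t_j)\le\pi_j$, and put $p_j=1/(6t_j)$. Define the final problem by
$$W_x=W_x^0+(x-v(x))\,I_x/p_j\qquad\text{for }x\in N(y_j),$$
where $I_x\sim\mathrm{Bernoulli}(p_j)$ is drawn independently for each table entry. Each $W_x$ is a normal variable plus a bounded one, so it is sub-Gaussian. Also $\mathbb EW_x=x$, so the only LES is $\{0\}$.

Let $F_j$ be the event that the Bernoulli variables vanish in the first $s_j$ draws at each $x\le R_j$ and in the first $t_j$ draws at each point of $N(y_j)$. Every $p_i$ is at most $1/2$, so
$$\mathbb P(F_j)\ge2^{-s_j(R_j+1)}(1-p_j)^{3t_j}\ge2^{-s_j(R_j+1)-1}.$$
The event $F_j$ is independent of the table $W^0$ and of the algorithm's randomness. If $F_j$ occurs and $E_j$ occurs for the table $W^0$, then the algorithm sees the same first $t_j$ observations from $W$ as from $W^0$. It therefore reports $\{y_j\}\ne\{0\}$ at time $t_j$. Consequently,
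$$\mathbb P\{\hat A(t_j)\text{ is not an LES}\}\ge\pi_j\ge f(t_j)$$
for every $j$, and $t_j\to\infty$. ∎
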